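# Monotonicity and reversals of the switching curve in tandem systems with collaborative servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Markovian two-station tandem clearing system with linear holding costs, a dedicated server in each station, and one flexible server. When servers lose efficiency by sharing a job, the switching curve of the flexible server is known to be able to fall with slope less than −1. We ask which station is responsible for such reversals, and how often they can occur. If collaboration is full upstream, we prove that the switching and idling curves are nondecreasing for all positive rates and costs, whether collaboration downstream is full or partial. For additive rates this improves the known slope bound from −1 to 0. If upstream jobs are at least as costly as downstream jobs, we prove for any degree of collaboration that all reversals lie in a single stretch on which the curve strictly decreases. Finally, given any upstream loss, however small, suitable downstream rates and holding costs produce an arbitrarily long run of arbitrarily steep reversals, with the first reversal arbitrarily far from the origin.

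## I. Introduction

We study how the optimal assignment of a flexible server in a two-station tandem line depends on the length of the upstream queue. There are no arrivals, and the objective is to clear the system at minimum expected holding cost. It is natural to expect that additional upstream work can only attract the flexible server upstream. This is not always true, and our aim is to identify the cause of the failure and the forms it can take.

For fully collaborative servers, whose rates add when they share a job, Farrar [1] proved that the optimal policy has a switching curve with slope at least −1. This property, called transition monotonicity, was obtained for more general clearing systems by Wu, Lewis, and Veatch [2] and Pandelis [3], [4]. Systems with arrivals were studied by Wu, Down, and Lewis [5] and Papachristos and Pandelis [6]. Pandelis [7] treated non-collaborative servers and observed counterintuitive policies numerically. Subadditive rates were considered in other models by Ahn and Lewis [8] and Andradóttir, Ayhan, and Down [9].

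The closest work is that of Papachristos and Pandelis [10], whose model we use. They extended the bound −1 to partial collaboration under two conditions on the rates, when upstream jobs are at least as costly as downstream jobs. They also proved that the idling curve is nondecreasing when there is no dedicated server downstream. Their computations showed nondecreasing switching curves in many cases. They also found an instance, with losses in both stations, in which a job moves downstream and the flexible server responds by moving upstream. We call this a reversal.

We show that the two losses play different roles. A downstream loss alone never makes the switching curve decrease (Theorem 1). To our knowledge, this monotonicity is new even when there is no loss at all. When upstream jobs are at least as costly, an upstream loss produces at most one descent containing reversals (Theorem 2). Although this loss concerns only the last upstream job, it can make the descent as long, steep, and remote as we wish (Theorem 3).

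Section II contains the model and preliminary results, Section III the main results, and Section IV concluding remarks. The longer proofs are in the Appendix.

## II. Problem Formulation and Preliminaries

Jobs are served in Station 1, then in Station 2, and then leave. Each job in Station $i$ costs $h_i>0$ per unit time. Service times in Station $i$ are exponential, with rate $\nu_i>0$ for the dedicated server and $\mu_i>0$ for the flexible server. The two servers may work on separate jobs, or share one job at rate $\nu_i+\xi_i$, where $0<\xi_i\le\mu_i<\nu_i+\xi_i$. Collaboration in Station $i$ is *full* if $\xi_i=\mu_i$ and *partial* otherwise. Preemption and idling are allowed, and moving the flexible server is free.

Let $V(n,x)$ be the minimum expected clearing cost with $n$ jobs upstream and $x$ downstream. Put $H(n,x)=h_1n+h_2x$ and
$$f(n,x)=V(n,x)-V(n-1,x+1),\qquad G(n,x)=V(n,x)-V(n,x-1),$$
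with $G(n,0)=0$. The optimality equation is
$$H=\max_\rho\{\rho_1f+\rho_2G\},\tag{1}$$
where $\rho$ ranges over the feasible pairs of station rates. Let $m_i=\xi_i$ if Station $i$ holds exactly one job, and $m_i=\mu_i$ otherwise. Then
$$f(n,0)=\frac{h_1n}{\nu_1+m_1},\qquad G(0,x)=\frac{h_2x}{\nu_2+m_2}.\tag{2}$$
We use the constants
$$A=\nu_1+\mu_1,\quad B=\nu_2+\mu_2,\quad A_1=\nu_1+\xi_1,\quad B_1=\nu_2+\xi_2,\quad c=h_1-h_2,$$
$$\Delta=AB-\nu_1\nu_2=\mu_2A+\mu_1\nu_2=\mu_1B+\mu_2\nu_1,\quad q=\frac{\nu_1\mu_2}{B},\quad \kappa=\mu_1c-\mu_2h_2,$$
and, for $n,x\ge1$, the increments
$$\begin{aligned}\varepsilon(n,x)&=f(n,x)-f(n,x-1)=G(n,x)-G(n-1,x+1),\\ \delta(n,x)&=G(n,x)-G(n,x-1).\end{aligned}\tag{3}$$

**Lemma 1.** i) $G(n,x)\ge h_2/B$ for $x\ge1$, and $G(1,1)\ge h_2/B_1$.

ii) If $h_1\ge h_2$, then $f(n,x)>0$ for all $n\ge1$, $x\ge0$.

*Proof.* If $\rho$ is optimal in $(n,x)$, then $(\rho_1,0)$ is feasible in $(n,x-1)$. Hence $(\rho_1+\rho_2)G(n,x)\ge h_2+\rho_1G(n-1,x+1)$. The first bound follows by induction on $n$, since $\rho_2\le B$. For the second, use $\rho_2\le B_1$ and $G(0,2)=2h_2/B\ge h_2/B_1$. Part (ii) is [10, Lemma 3]. ∎

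For $n\ge1$ it therefore suffices to consider the allocations
$$U=(\nu_1+m_1,\nu_2),\qquad D=(\nu_1,\nu_2+m_2),\qquad I=(0,\nu_2+m_2).$$
The flexible server is upstream under $U$ and downstream under $D$ and $I$. Under $I$, Station 1 idles. We break ties by letting *the* optimal policy choose $U$ if $m_1f\ge m_2G$, $I$ if $f<0$, and $D$ otherwise. When $x=0$ it chooses $U$, and the second coordinate is immaterial.

Comparing (1) in consecutive states gives
$$\rho_1\varepsilon(n,x)+\rho_2\delta(n,x)\le h_2\quad\text{if $\rho$ is optimal in }(n,x-1),\tag{4}$$
$$\rho_1\varepsilon(n,x)+\rho_2\delta(n,x)\ge h_2\quad\text{if $\rho$ is optimal in }(n,x),\text{ and }x\ne2\text{ or }\rho=U.\tag{5}$$
Equality holds if the same pair of rates is optimal in both states.

Our analysis uses the functions
$$P=\Delta f-\mu_2H,\qquad Q=\mu_1H-\Delta G,\qquad S=P+Q.\tag{6}$$
They put the recursions for the decision functions of [4], [10] into one form that holds in all states with $n,x\ge1$. Define
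$$\theta(\rho)=\frac{\rho_2}{\rho_1+\rho_2},\qquad \gamma(\rho)=\frac{\Delta-\mu_2\rho_1-\mu_1\rho_2}{\rho_1+\rho_2}.$$
The function $\gamma$ vanishes at $(A,\nu_2)$ and $(\nu_1,B)$, and is nonnegative at $U$, $D$, and $I$. Let
$$\theta_1=\frac{\nu_2}{A+\nu_2}<\theta_2=\frac{B}{\nu_1+B},\qquad \pi(s)=\min\{\theta_1s,\theta_2s\}.$$
Both $\pi(s)$ and $s-\pi(s)$ are strictly increasing.

**Lemma 2.** For $n,x\ge1$,
$$S(n,x)=P(n,x-1)+Q(n-1,x+1)+\kappa,\tag{7}$$
$$P=\min_{\rho\in\{U,D,I\}}\{\theta(\rho)S+\gamma(\rho)H\},\tag{8}$$
and the minimizers in (8) are the optimal allocations. Moreover:

i) If $m_1=\mu_1$, then $P\le\theta_1S$, with equality when $S\ge0$. In this case $U$ is optimal if and only if $S\ge\sigma H$, where $\sigma\le0$ depends only on $x$ and is zero for $x\ge2$.

ii) If $f\ge0$, then $P\ge\pi(S)$. Suppose also that $x\ge2$. Then $P,Q,S$ are all negative or all nonnegative, and $U$ is not optimal if they are negative. If $S<0$ or $m_1=\mu_1$, then $P=\pi(S)$.

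iii) $P(n,0)\ge\mu_1\nu_2h_1n/A$. If $m_1=\mu_1$, equality holds and $P(n,1)\le P(n,0)$.

iv) For $x\ge2$ we have $Q\ge-qH$, with equality if $f<0$. Equality also holds for $n=0$.

*Proof.* Equation (7) restates the identity in (3). Equation (8) follows from (1) and
$$\Delta(H-\rho_1f-\rho_2G)=(\rho_1+\rho_2)\,[\theta(\rho)S+\gamma(\rho)H-P].$$
Part (i) follows because $\theta(U)<\theta(D)<\theta(I)$, $\gamma(U)=0$, and $\gamma(D)=0$ for $x\ge2$.

If $f\ge0$, the left side of the last identity is nonpositive at $(A,\nu_2)$ or at $(\nu_1,B)$, which gives $P\ge\pi(S)$. For $x\ge2$ we also have $P\le\theta_2S$, and (ii) follows.

In (iii), the value of $P(n,0)$ comes from (2). If $m_1=\mu_1$, then (4) and Lemma 1 give $A\varepsilon(n,1)\le h_2-\nu_2h_2/B$, so $\Delta\varepsilon(n,1)\le\mu_2h_2$. Part (iv) restates $H\ge BG$. ∎

The next lemma is an elementary instance of the variation diminishing principle [11]. We say that a sequence $y$ *follows* a sequence $v$ on an integer interval if $y_b<0$ whenever $y_{b-1}$ and $v_b$ are both negative, and $y_b\ge0$ whenever both are nonnegative. Here $y$ is taken to be zero just before the interval. The empty set counts as an interval and as a final segment.

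**Lemma 3.** If $y$ follows $v$ and $\{b:v_b<0\}$ is an interval (resp. a final segment, empty), then so is $\{b:y_b<0\}$.

*Proof.* Before the set $\{v<0\}$, the sequence $y$ is nonnegative. On that set its sign can only change to negative, and afterwards only to nonnegative. ∎

## III. The Optimal Policy

We call $t(n)\ge1$ the *switching curve* if the optimal policy chooses $U$ exactly when $x<t(n)$. The following lemma will be used to show that this curve exists.

**Lemma 4.** Let $n\ge1$.

i) Suppose that $x\ge1$, $f(n,x)\ge0$, $f(n,x+1)\ge0$, $P(n,x)\le P(n,x-1)$, and $Q(n-1,x+2)\le Q(n-1,x+1)$. Then $S(n,x+1)\le S(n,x)$. If also $m_1=\mu_1$ or $S(n,x+1)<0$, then $P(n,x+1)\le P(n,x)$.

ii) Suppose that $m_1=\mu_1$, $Q(n-1,x)$ is nonincreasing for $x\ge2$, and $f(n,x)\ge0$ for $x<u$. Then $P(n,x)$, $S(n,x)$, $Q(n,x)$ are nonincreasing on $[0,u)$, $[1,u)$, $[2,u)$, respectively.

iii) If $h_1\ge h_2$, $m_1=\mu_1$, and $Q(n-1,x)\to-\infty$ as $x\to\infty$, then $S(n,x)$ and $Q(n,x)$ tend to $-\infty$.

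*Proof.* Part (i) follows from (7) and
$$P(n,x+1)=\pi(S(n,x+1))\le\pi(S(n,x))\le P(n,x).$$
Iterating it from Lemma 2(iii) gives (ii). For (iii), use $S(n,x)\le\theta_1S(n,x-1)+Q(n-1,x+1)+\kappa$ and $Q=S-\pi(S)$, both valid for $x\ge2$. ∎

### A. Full collaboration in the upstream station

The key step is to normalize $S$ so that it becomes monotone in $n$. The appropriate normalization depends on the costs. Let $k=\mu_1c/(qh_2)$ and
$$L(n,x)=\begin{cases}1,&k\ge1,\\ (1-k)n+x,&0\le k<1,\\ H(n,x),&k<0.\end{cases}\tag{9}$$
In all three cases $H/L$ is nondecreasing in $n$. In the second case this is because $h_1\ge(1-k)h_2$.

**Lemma 5.** Let $\xi_1=\mu_1$. Then

i) There is a nondecreasing $u(n)\ge1$ such that $f(n,x)\ge0$ exactly when $x<u(n)$. It is finite if $h_1<h_2$ and infinite otherwise.

ii) For $n\ge1$ and $1\le x<u(n)$,
$$\frac{S(n+1,x)}{L(n+1,x)}\ge\frac{S(n,x)}{L(n,x)}.$$

**Theorem 1.** Assume $\xi_1=\mu_1$. Then there are nondecreasing functions $t(n)\le u(n)$ such that the optimal policy assigns the flexible server to Station 1 exactly when $x<t(n)$, and idles Station 1 exactly when $x\ge u(n)$. The function $t$ is finite, and $u$ is finite if and only if $h_1<h_2$.

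*Proof.* By induction on $n$, $Q(n,x)$ is nonincreasing for $x\ge2$: use Lemma 4(ii) below $u(n)$ and Lemma 2(iv) from $u(n)$ on. Thus $S(n,\cdot)$ is nonincreasing on $[1,u(n))$, and $t(n)\le u(n)$ exists by Lemma 2(i). It is finite by Lemma 5(i) or Lemma 4(iii).

If $1\le x<t(n)$, then $S/L\ge\sigma H/L$ in state $(n,x)$. When $n$ increases by one, the left side does not decrease, by Lemma 5(ii). The right side does not increase, because $\sigma\le0$. Hence $x<t(n+1)$. ∎

**Remark 1.** In [1] the dedicated servers may not idle, which changes the problem when $h_1<h_2$. For full collaboration in both stations, the switching curve of this restricted problem is also nondecreasing. The argument is given at the end of the proof of Lemma 5.

### B. Partial collaboration in the upstream station

We now allow $\xi_1<\mu_1$ and assume $h_1\ge h_2$. There is a *reversal* at $n$ if $t(n+1)<t(n)-1$. In that case, for some $x$, an upstream completion in state $(n+1,x)$ causes the flexible server to move from Station 2 to Station 1.

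For $\nu_2\ge\mu_2$ and $\mu_1\ge\mu_2$, it is shown in [10, Theorem 1] that $t$ exists and has no reversals. We need the following facts without these conditions.

**Lemma 6.** Let $h_1\ge h_2$. Then

i) The switching curve exists and is finite, and $t(2)\ge t(1)-1$.

ii) If $\kappa\ge0$, there are no reversals.

iii) If $\kappa<0$, then $Q(1,x)$ is nonincreasing for $x\ge2$, and $S(n,x)$ is nonincreasing in $x\ge1$ for each $n\ge2$.

For $\kappa<0$ we index states by the total number of jobs $b=n+x$, writing $S[n,b]=S(n,b-n)$, and similarly for other functions. For $n\ge2$, let $T(n)$ be the least $b>n$ with $S[n,b]<0$. By Lemma 2(i),
$$t(n)=T(n)-n\ \text{ if }T(n)\ge n+2,\qquad t(n)\in\{1,2\}\ \text{ otherwise}.\tag{10}$$
For $b\ge n+2$ define
$$e_1(b)=Q[2,b]-Q[1,b],\qquad e_n(b)=S[n+1,b]-S[n,b]\quad(n\ge2).$$

**Lemma 7.** Let $h_1\ge h_2$, $\kappa<0$, and $n\ge2$. Then

i) $e_n$ follows $e_{n-1}$ on $[n+2,T(n)]$.

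ii) The set $E_n=\{b:\ n+2\le b<T(n),\ e_n(b)<0\}$ is an interval. If it is empty, then $T(n+1)\ge T(n)$ and $E_{n+1}$ is empty.

**Theorem 2.** Assume $h_1\ge h_2$. Reversals can occur only if $\xi_1<\mu_1$ and $\mu_1(h_1-h_2)<\mu_2h_2$. There are finitely many of them, and none at $n=1$. If the first is at $n'$ and the last at $n''$, then
$$t(n+1)\le t(n)-1\qquad\text{for all }n'\le n\le n''.$$

*Proof.* The necessary conditions and the claim for $n=1$ follow from Theorem 1 and Lemma 6. Let $\kappa<0$. A reversal at $n\ge2$ requires $t(n)\ge3$, so by (10) it implies $T(n+1)<T(n)$.

Let $i\ge2$ be the first index with $T(i+1)<T(i)$. Let $j>i$ be the first later index with $T(j+1)>T(j)$, which exists because $T(n)>n$. Since $T(i+1)$ belongs to the interval $E_i$, the negative values of $e_i$ on $[i+2,T(i+1)]$ occupy a final segment. As $T$ is nonincreasing on $[i,j]$, Lemmas 3 and 7(i) show successively that the same holds for $e_n$ on $[n+2,T(n)]$, for $i<n\le j$.

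If $T(j)\ge j+2$, then $e_j(T(j))>0$, so the final segment for $n=j$ is empty. Hence $E_j$ is empty, as it also is when $T(j)=j+1$. By Lemma 7(ii), $T$ is nondecreasing from $j$ on.

All reversals therefore lie in $[i,j-1]$. For $n'\le n<n''$ we have $T(n)\ge T(n+1)\ge T(n'')\ge n''+3$, and (10) gives $t(n+1)\le t(n)-1$. For $n=n''$ this holds by definition. ∎

Thus $n+t(n)$ has at most three monotone phases: it rises, falls, and then rises for good. In [10, Example 1] there is a reversal at $n=2$, next to the states in which the upstream loss is incurred. One might expect reversals always to begin there. The following theorem shows that they need not.

**Theorem 3.** Fix $\nu_1,\mu_1,\xi_1$ with $\xi_1<\mu_1$. There are constants $\lambda,\alpha>0$ such that, for all sufficiently large $N$, the system with
$$\nu_2=N,\qquad \mu_2=\xi_2=N^2,\qquad h_2=1,\qquad h_1=1+\frac{N^2-\lambda\nu_1N/A}{\mu_1}$$
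has the following properties.

i) There is no reversal at any $n\le\alpha N$.

ii) $t(n+1)\le t(n)-\alpha N$ for at least $\alpha N$ consecutive values of $n$.

Collaboration downstream is full in these systems. Theorems 1 and 3 together give an exact criterion: for given upstream rates, the switching curve is nondecreasing for all downstream rates and all $h_1\ge h_2$ if and only if $\xi_1=\mu_1$.

## IV. Conclusion

We showed that a decreasing switching curve requires inefficient collaboration upstream. Without that inefficiency, both the switching curve and the idling curve are nondecreasing. With it, and for $h_1\ge h_2$, reversals are confined to one descent. The upstream rates alone place no bound on the length, steepness, or location of this descent.

We have not treated $\xi_1<\mu_1$ together with $h_1<h_2$. We also leave open whether, for $\xi_1<\mu_1$, either rate condition of [10] makes the switching curve nondecreasing, as the computations reported there suggest.

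## Appendix

### Proof of Lemma 5

A bar denotes division by $L$. Let $\eta\ge0$ and $\beta$ be the coefficients of $n$ and $x$ in $L$. We prove by induction on $n\ge1$ that
$$\bar Q(n,x)\ge\bar Q(n-1,x),\qquad x\ge2,\tag{11}$$
and obtain the lemma along the way.

For $x\ge1$ put $p=\bar P(n,x-1)$, $r=\bar Q(n-1,x+1)$, and
$$R(n,x)=\beta p+(\eta-\beta)r-\kappa.$$
By (7), $\bar S(n,x)=p+r-R(n,x)/L(n,x)$. If (11) holds and $\bar P(n+1,x-1)\ge p$, then (7) also gives
$$\bar S(n+1,x)\ge p+r-\frac{R(n,x)}{L(n,x)+\eta}.$$
If $\eta R(n,x)\ge0$, it follows that $\bar S(n+1,x)\ge\bar S(n,x)$. Since $\bar H$ is nondecreasing in $n$, (8) then gives $\bar P(n+1,x)\ge\bar P(n,x)$. The latter inequality holds at $x=0$ by Lemma 2(iii).

Consequently, if (11) holds and $\eta R(n,x)\ge0$ for $1\le x<u(n)$, induction on $x$ gives
$$\bar S(n+1,x)\ge\bar S(n,x),\quad \bar P(n+1,x)\ge\bar P(n,x),\qquad1\le x<u(n).\tag{12}$$

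*The cases with $k\ge0$.* Here $u=\infty$ by Lemma 1. Since $\bar Q=\bar S-\pi(\bar S)$ for $x\ge2$, (12) implies (11) for $n+1$. It remains to establish (11) for $n=1$ and the sign of $\eta R$.

Let $k_0=\min\{k,1\}$ and $L_0=(1-k_0)n+x$, and put
$$\hat P=P+\mu_2h_2L_0,\qquad\hat Q=Q+qh_2L_0.$$
Equation (7) becomes
$$\hat P(n,x)+\hat Q(n,x)=\hat P(n,x-1)+\hat Q(n-1,x+1)+(k-k_0)qh_2.\tag{13}$$
We have $\hat P(n,0)\ge0$, and $\hat Q(0,x)=0$ for $x\ge2$. Because $\theta_2(\mu_2+q)=\mu_2$, Lemma 2(ii) shows that $\hat P+\hat Q\ge0$ implies $\hat P\ge0$, and also $\hat Q\ge0$ if $x\ge2$. By induction in (13), $\hat P\ge0$ for $x\ge0$ and $\hat Q\ge0$ for $x\ge2$.

The inequality $\hat Q(1,x)\ge0$ is (11) for $n=1$. When $k\ge1$ we have $\eta=0$, and the proof is complete.

Now let $0\le k<1$, so that $L=L_0$. Substitution gives
$$\hat Q=\Delta\left[\frac{h_2(n+x)}{B}-G\right],\qquad R(n,x)=\frac{\hat P(n,x-1)}{L(n,x-1)}-k\,\frac{\hat Q(n-1,x+1)}{L(n-1,x+1)}.\tag{14}$$
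Assume (11) up to $n$. As $\hat Q\ge0$ and $L$ increases in its first argument,
$$\hat Q(j,x)\ge\hat Q(j-1,x),\qquad1\le j\le n,\ x\ge2.\tag{15}$$

We claim that $\hat Q(j,x)$ is nonincreasing in $x\ge2$ for $j\le n$. This is clear for $j=0$. If it holds for $j-1$, then (15) gives
$$\Delta\varepsilon(j,x)=\hat Q(j-1,x+1)-\hat Q(j,x)\le0,\qquad x\ge2.$$
By (5), $\delta(j,x)\ge h_2/B$ for $x\ge3$, which is the claim for $j$.

Summing (13), we get for $1\le x<X$
$$\hat P(n,x)-\hat P(n,X)=\sum_{y=x+1}^{X}\left[\hat Q(n,y)-\hat Q(n-1,y+1)\right].$$
This identity holds for every $n$, and shows inductively that $\sum_{y\ge2}\hat Q(n,y)<\infty$. By (15), its right side is at least $\hat Q(n-1,x+1)-\hat Q(n-1,X+1)$. Letting $X\to\infty$ yields
$$\hat P(n,x)\ge\hat Q(n-1,x+1),\qquad x\ge1.\tag{16}$$

For $x\ge2$ we now have $\hat Q(n-1,x+1)\le\hat Q(n-1,x)\le\hat P(n,x-1)$. Since $L(n-1,x+1)\ge L(n,x-1)$, (14) gives $R(n,x)\ge0$.

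For $x=1$, note that $\hat P(n,0)\ge\mu_2h_2L(n,0)$. By (16) and Lemma 2(iii),
$$\hat Q(n-1,2)\le\hat P(n,1)\le\hat P(n,0)+\mu_2h_2\le\frac{\hat P(n,0)}{L(n,0)}\,[L(n,0)+1].$$
As $L(n,0)+1\le L(n-1,2)$, we get $R(n,1)\ge0$ as well.

*The case $k<0$.* Here $c<0$ and $L=H$. For $n=1$, (11) is Lemma 2(iv). Set $u(0)=1$, and assume (11) together with $f(n,x)\ge0$ for $x<u(n-1)$.

For $x\ge u(n-1)$ we have $G(n-1,x+2)=H(n-1,x+2)/B$ and $G(n,x+1)\le H(n,x+1)/B$. Hence $\varepsilon(n,x+1)\le c/B<0$. Thus $u(n)$ exists, is finite, and is at least $u(n-1)$. For $1\le x<u(n)$,
$$R(n,x)=\Delta\left[h_2\frac{f(n,x-1)}{H(n,x-1)}-c\,\frac{G(n-1,x+1)}{H(n-1,x+1)}\right]\ge0,$$
so (12) holds. Its second inequality gives $f(n+1,x)\ge0$ for $x<u(n)$.

By (8), for $x\ge2$ the quantity $\bar Q=\bar S-\bar P$ is a fixed nondecreasing function of $\bar S$. This gives (11) for $n+1$ when $x<u(n)$. For the remaining $x\ge2$ we have $\bar Q(n,x)=-q\le\bar Q(n+1,x)$. The induction is complete. ∎

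For Remark 1, only $U$ and $D$ are allowed. Then $P=\pi(S)$ for all $n,x\ge1$, and $U$ is optimal exactly when $S\ge0$. Take $L=(1-k)n+x$ with $k<0$. As above, $\hat P\ge0$, and $\hat Q\ge0$ for $x\ge2$, so $R\ge0$ is immediate from (14). Since $\bar P(n,0)$ is constant and (8) no longer involves $H$, the same induction shows that $\bar S$ is nondecreasing in $n$.

### Proof of Lemma 6

*One job upstream.* Replacing $\mu_1$ by $\xi_1$ leaves $V(0,\cdot)$ and $V(1,\cdot)$ unchanged. Theorem 1 applies to this auxiliary system, so $t(1)$ exists and is finite. For $x>\max\{t(1),2\}$, equality in (4) gives
$$\varepsilon(1,x)=\theta_2\,\varepsilon(1,x-1).\tag{17}$$
Also, by (2), (3), and (6),
$$Q(1,x)=\mu_1c-qh_2(x+1)-\Delta\varepsilon(1,x).\tag{18}$$
Thus $Q(1,x)\to-\infty$. By Lemma 4(iii), $S(n,x)$ and $Q(n,x)$ tend to $-\infty$ for all $n\ge2$.

Let $x_0\ge2$ be the least index with $S(1,x_0)<0$. By Lemma 2, either $P(1,x_0)<0\le P(1,x_0-1)$, or $x_0=2$ and $P(1,1)<0<P(1,0)$. In both cases Lemma 4(i) can be iterated, and $S(1,x)$ is nonincreasing for $x\ge x_0$. This proves, for $n=1$,
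$$x\ge2,\ Q(n,x)<0\ \Longrightarrow\ Q(n,x+1)\le Q(n,x).\tag{19}$$

*The case $\kappa\ge0$.* Let $n\ge2$ and assume (19) for $n-1$. Let $y_0\ge2$ be least with $Q(n-1,y_0)<0$, so that $t(n-1)\le y_0$. By induction in (7), $S(n,x)\ge0$ for $1\le x\le y_0-2$.

The least $x_0\ge1$ with $S(n,x_0)<0$ therefore satisfies $x_0\ge y_0-1$, and $P(n,x_0)<0\le P(n,x_0-1)$. By Lemma 4(i), $S(n,x)$ is nonincreasing for $x\ge x_0$. Hence (19) holds for $n$, and $t(n)$ exists with $t(n)\ge x_0\ge t(n-1)-1$.

*The case $\kappa<0$.* Suppose that $x\ge3$ and $Q(1,x)\ge0$. By (7),
$$\Delta\varepsilon(1,x)-\mu_2h_2=Q(0,x+1)+\kappa-Q(1,x)<0.$$
For an optimal $\rho$, (5) then gives
$$\rho_2\Delta\delta(1,x)\ge(\Delta-\mu_2\rho_1)h_2\ge\rho_2\mu_1h_2,$$
that is, $Q(1,x)\le Q(1,x-1)$. Together with (19), this shows that $Q(1,x)$ is nonincreasing for $x\ge2$. Lemma 4(ii) now gives (iii) and the existence of $t$.

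*The first step of the curve.* We adapt the comparison in [10, Lemma 6(ii)]. Mark the quantities of the auxiliary system by $\circ$, and let $d_x=\xi_1f(1,x)-\mu_2G(1,x)$. For $x<t(1)$ we have $H=A_1f+\nu_2G$, so
$$P^\circ(1,x)=\nu_2d_x,\qquad Q(1,x)=\mu_1A_1f-\mu_2AG\ge Ad_x.$$
We show that $P(2,x)\ge P^\circ(1,x+1)$ for $0\le x\le t(1)-2$. For $x=0$, Lemma 2(iii) gives $P(2,0)\ge P^\circ(1,0)\ge P^\circ(1,1)$. For $x\ge1$, the inequalities $\kappa\ge\kappa^\circ$, $Q^\circ(0,x+2)<0$, and $S^\circ(1,x+1)\ge0$ give
$$P^\circ(1,x)+\kappa\ge S^\circ(1,x+1)\ge\nu_2d_{x+1}\ge0.$$
By (7) and the induction hypothesis, $S(2,x)\ge(A+\nu_2)d_{x+1}\ge0$. Thus $U$ is optimal in $(2,x)$, and $P(2,x)=\theta_1S(2,x)\ge\nu_2d_{x+1}$. It follows that $t(2)\ge t(1)-1$. ∎

### Proof of Lemma 7

By (7),
$$e_n(b)=\big(P[n+1,b-1]-P[n,b-1]\big)+\big(Q[n,b]-Q[n-1,b]\big).$$
The second term has the sign of $e_{n-1}(b)$, by definition if $n=2$ and by Lemma 2(ii) otherwise. For $b=n+2$, the first term is nonnegative by Lemma 2(iii). For $n+2<b\le T(n)$, we have $P[n,b-1]=\theta_1S[n,b-1]\ge0$. Lemma 2(i) then shows that the first term is negative exactly when $e_n(b-1)<0$. This proves (i).

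For $n\ge3$ we have $e_{n-1}(b)>0$ whenever $T(n-1)\le b<T(n)$ and $b\ge n+2$. Hence the negative set of $e_{n-1}$ on $[n+2,T(n))$ is the intersection of that range with $E_{n-1}$. By Lemma 3, $E_n$ is an interval (resp. empty) if $E_{n-1}$ is. If $E_n$ is empty, then $S[n+1,b]\ge0$ on $[n+2,T(n))$, so $T(n+1)\ge T(n)$.

It remains to show that the negative set of $e_1$ on $[3,T(2))$ is an interval. We may assume $T(2)>3$, so that $U$ is optimal in $(2,1)$. Rescale the costs so that $h_2=B$, and write $g_x=G(1,x)$ and $\delta_x=\delta(1,x)$. Call a sequence a *valley* if it is first nonincreasing and then nondecreasing, either part possibly being absent.

*Step 1: $\delta_3,\delta_4,\ldots$ is a valley.* For $x\ge2$ we have $\varepsilon(1,x)-\varepsilon(1,x-1)=\delta_x-1$. Let $\rho$ be optimal in $(1,x-1)$. Subtracting (5) at $x-1$ from (4) at $x$ gives
$$\delta_x-1\le\theta(\rho)(\delta_{x-1}-1),\qquad x\ge4.\tag{20}$$
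The same relation holds with equality for $2\le x<t(1)$ and for $x\ge\max\{t(1)+2,4\}$. Since $\delta_1=g_1\ge1$, we have $\delta_x\ge1$ for $x<t(1)$.

Let $s\ge3$ be the first index with $\delta_s<1$, possibly infinite. Then $s\ge t(1)$. By (20), the sequence is nonincreasing up to $s$ and stays below 1 afterwards. By the equality case, it increases from $s+1$ on. It is therefore a valley, whatever the direction of the step from $s$ to $s+1$.

*Step 2: $G(2,1)\ge\delta_3$.* By Lemma 1 we may assume $\delta_3>1$. Put $z_x=g_x-x$, so that $z_3>z_2$. Let $\rho$ be optimal in $(1,2)$, and let
$$w=\frac{\rho_1+B-\rho_2}{\rho_1+\rho_2}>0.$$
We claim that
$$\rho_1\varepsilon(1,2)+\rho_2(g_2-1)\ge B.$$
For $\rho=U$ this follows from (5) and $g_1\ge1$. For $\rho=D$, subtract
$$H(1,1)\ge\nu_1f(1,1)+B_1g_1\ge\nu_1f(1,1)+B$$
from $H(1,2)=\nu_1f(1,2)+Bg_2$.

The claim says that $z_2\ge w$. Inequality (4) at $x=3$ says that $z_3\le\theta(\rho)z_2+w$, so $z_3\le2z_2$. Consequently,
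$$\delta_3=1+z_3-z_2\le g_2-1,\qquad \nu_2\delta_3\le\rho_2\delta_3\le B+\rho_1(1-z_3)\le B+A.$$
Hence $(A+\nu_2)\delta_3\le B+Ag_2$. The right side equals $(A+\nu_2)G(2,1)$, by equality in (4).

*Step 3.* For $1\le x<T(2)-2$ we have $A\varepsilon(2,x)+\nu_2\delta(2,x)=h_2$. Thus
$$e_1(x+2)=\mu_1c-\Delta\varepsilon(2,x)=\ell(\delta(2,x))$$
for a fixed increasing affine function $\ell$. Subtracting consecutive equalities gives $\delta(2,x)=\theta_1\delta(2,x-1)+(1-\theta_1)\delta_{x+1}$ for $x\ge2$. Therefore
$$e_1(3)=\ell(G(2,1)),\qquad e_1(b)=\theta_1e_1(b-1)+(1-\theta_1)\ell(\delta_{b-1}),\quad4\le b<T(2).$$
By Steps 1 and 2, the sequence $\ell(G(2,1)),\ell(\delta_3),\ell(\delta_4),\ldots$ is a valley, so its negative set is an interval. Since $e_1$ follows this sequence, Lemma 3 completes the proof. ∎

### Proof of Theorem 3

Let $a=A\xi_1/(\mu_1A_1)$, which lies in $(0,1)$. The function $\psi(s)=1-s-ae^{-s}$ is strictly decreasing for $s\ge0$ and has a zero $s_*\in(0,1)$. Since $a=(1-s_*)e^{s_*}>1-s_*^2$, we can choose
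$$\frac{1-a}{s_*}<\lambda<s_*.\tag{21}$$
Then $\kappa=-\lambda\nu_1N/A<0$, and $h_1>h_2$ for large $N$. All limits below are as $N\to\infty$.

*Step 1: one job upstream.* Let $X=\lceil N^{3/2}\rceil$. Since $0\le G\le H/B$, we have $-(x+1)/B\le\varepsilon(1,x)\le c/B$. Thus $\varepsilon(1,x)=O(1)$ for $x\le X$, and $f(1,X)/N^2\to1/(\mu_1A_1)$.

Suppose that $U$ were optimal in $(1,X)$, and hence for all smaller $x$. Equality in (4) would give
$$(A_1+N)\varepsilon(1,x)=N\varepsilon(1,x-1)+1-N/B,\qquad2\le x\le X,$$
so $G(1,X)\ge\varepsilon(1,X)=1/A_1+o(1)$. This contradicts $\xi_1f(1,X)\ge N^2G(1,X)$ for large $N$, because $\xi_1<\mu_1$.

Hence $D$ is optimal for $x\ge X$. From (1),
$$\varepsilon(1,X)=\frac{c-\nu_1f(1,X)}{B}\to\frac{\xi_1}{\mu_1A_1}.$$
Since $\theta_2^X\to1$, equations (17) and (18) give
$$Q[1,b]=\mu_1c-qb-K\theta_2^{\,b}\quad(b>X),\qquad K=(a+o(1))N^2.\tag{22}$$

*Step 2: a linear recursion.* Let $W[1,b]=Q[1,b]$. For $n\ge2$, let $W[n,n]=\mu_1h_1n$ and
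$$W[n,b]=\theta_1W[n,b-1]+(1-\theta_1)(W[n-1,b]+\kappa),\qquad b>n.\tag{23}$$
By Lemma 6(iii), $W[1,b]$ is nonincreasing for $b\ge3$. Also $W[1,3]\le\mu_1(h_1+2)\le W[2,2]$ for large $N$. Since $\kappa<0$, induction in (23) shows that $W[n,\cdot]$ is nonincreasing for every $n\ge2$. Let $\tilde T(n)$ be its first negative index.

By (7) and Lemma 2, $W[n,b]=(1-\theta_1)S[n,b]$ whenever $n<b\le T(n)$ and $b<T(j)$ for all $2\le j<n$. Induction on $n$ therefore gives
$$\min_{2\le j\le n}T(j)=\min_{2\le j\le n}\tilde T(j).\tag{24}$$

*Step 3: asymptotics.* Let $\varphi=(1-\nu_1N/(AB))^{-1}$. The function
$$F[n,b]=\mu_1c-qb+(n-1)(\kappa+qN/A)-K\theta_2^{\,b}\varphi^{n-1}$$
satisfies (23), and agrees with $W$ for $n=1$, $b>X$. Put
$$y=\frac{\nu_1b}{N^2},\qquad z=\frac{\nu_1n}{AN}.$$
Fix $\omega>0$, and consider the region $z+\omega\le y\le2$.

Run a walk from $[n,b]$ that lowers $b$ by one with probability $\theta_1$ and otherwise lowers $n$ by one. Stop it when $n=1$ or $b=n$. By (23), $(W-F)[n,b]$ is the expected value of $W-F$ at the stopping point. This terminal value is $O(N^3)$. Since $n=O(N)$, it vanishes unless the final value of $b$ is at most $X$.

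The total decrease of $b$ is at most a sum of $n-1$ independent geometric variables with mean $N/A$. For $b$ to reach $X$, this sum must exceed its mean by at least $\omega N^2/(2\nu_1)$. By the Chernoff bound, the probability of this is exponentially small in $N$. Hence $W=F+o(1)$ uniformly in the region. Expanding $F$, we obtain uniformly
$$W[n,b]=N^2\left(\psi(y-z)-\lambda z+o(1)\right),\tag{25}$$
$$W[n,b+1]-W[n,b]=-\nu_1\left(1-ae^{z-y}+o(1)\right),\tag{26}$$
$$W[n+1,b]-W[n,b]=\frac{\nu_1N}{A}\left(1-\lambda-ae^{z-y}+o(1)\right).\tag{27}$$

*Step 4: the descent.* Let $z_*=(1-a)/\lambda$. For $0\le z\le z_*$, define $s(z)\ge0$ by $\psi(s(z))=\lambda z$, and let $Y(z)=z+s(z)$. The derivative
$$Y'(z)=1-\frac{\lambda}{1-ae^{-s(z)}}$$
is strictly decreasing. By (21), $Y(z_*)=z_*<s_*=Y(0)$. We can thus choose $0<z_0<z_1<z_2<z_*$ with $Y(z_0)<Y(0)$. By concavity, $Y\ge Y(z_0)$ on $[0,z_0]$, and $Y'\le Y'(z_0)<0$ on $[z_0,z_2]$.

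Take $\omega<s(z_2)$. By (25)–(27), uniformly for $n\ge2$ with $z\le z_2$,
$$\tilde T(n)=\frac{N^2}{\nu_1}\big(Y(z)+o(1)\big),\qquad\tilde T(n+1)-\tilde T(n)=\frac NA\big(Y'(z)+o(1)\big).$$
For $z\in[z_1,z_2]$, the value $\tilde T(n)$ is therefore strictly smaller than all earlier values. By (24), $T(n)=\tilde T(n)$ there. Together with (10), this proves (ii) for sufficiently small $\alpha$.

*Step 5: no early reversal.* Let $b_1=T(2)-1=\tilde T(2)-1$, so that $\nu_1b_1/N^2\to s_*$. We have $1-ae^{-s_*}=s_*>\lambda$. By (27), after decreasing $\alpha$ if necessary, $W[n,b_1]$ is nonnegative and strictly increasing for $2\le n\le\alpha N+1$.

By (24), $T(n)>b_1$ in this range, and Step 2 gives $e_n(b_1)>0$ for $2\le n\le\alpha N$. We claim that, for these $n$,
$$e_n(b)\ge0,\qquad b_1\le b<T(n).$$
For $n=2$ the only such $b$ is $b_1$. If the claim holds for $n-1$, then $e_{n-1}\ge0$ on all of $[b_1,T(n))$, because it is positive on $[T(n-1),T(n))$. Lemma 7(i) then gives the claim for $n$.

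In particular $S[n+1,T(n)-1]\ge0$, so $T(n+1)\ge T(n)$. By (10) and Lemma 6(i), there is no reversal at any $n\le\alpha N$. ∎

## References

[1] T. M. Farrar, "Optimal use of an extra server in a two station tandem queueing network," *IEEE Trans. Autom. Control*, vol. 38, 1993.

[2] C.-H. Wu, M. E. Lewis, and M. Veatch, "Dynamic allocation of reconfigurable resources in a two-stage tandem queueing system with reliability considerations," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[3] D. G. Pandelis, "Optimal use of excess capacity in two interconnected queues," *Math. Methods Oper. Res.*, vol. 65, 2007.

[4] D. G. Pandelis, "Optimal control of flexible servers in two tandem queues with operating costs," *Probab. Eng. Inf. Sci.*, vol. 22, 2008.

[5] C.-H. Wu, D. G. Down, and M. E. Lewis, "Heuristics for allocation of reconfigurable resources in a serial line with reliability considerations," *IIE Trans.*, vol. 40, 2008.

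[6] I. Papachristos and D. G. Pandelis, "Optimal server assignment in a two-stage tandem queueing system," *Oper. Res. Lett.*, vol. 48, 2020.

[7] D. G. Pandelis, "Optimal control of noncollaborative servers in two-stage tandem queueing systems," *Naval Res. Logist.*, vol. 61, 2014.

[8] H.-S. Ahn and M. E. Lewis, "Flexible server allocation and customer routing policies for two parallel queues when service rates are not additive," *Oper. Res.*, vol. 61, 2013.

[9] S. Andradóttir, H. Ayhan, and D. G. Down, "Optimal assignment of servers to tasks when collaboration is inefficient," *Queueing Syst.*, vol. 75, 2013.

[10] I. Papachristos and D. G. Pandelis, "Optimal dynamic allocation of collaborative servers in two station tandem systems," *IEEE Trans. Autom. Control*, vol. 64, 2019; arXiv:1904.05571.

[11] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.
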